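# How Many Disagreements Does a Combined Classification Rule Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani's combined classifier takes a majority vote among the data points at which at most $L$ individual classifiers disagree with their own predictions at the new observation. We determine how much this tolerance can gain. The setting has two classes, a uniform feature vector on the $d$-dimensional torus ($d\ge2$), and a twice differentiable posterior satisfying a margin condition. Among ensembles of any size that may depend on the observed features but not on the labels, the best worst-case excess error for fixed $L$ has exact order $n^{-\gamma_L}$. The exponent $\gamma_L$ is explicit and increases strictly from $2/(d+2)$ towards the minimax exponent $4/(d+4)$. The least tolerance that attains the minimax rate is asymptotic to $\log\log n/\log(2+2/d)$, and to twice this for ensembles independent of the sample. A tolerance of order $\log\log n$ remains necessary when the individual classifiers are trained on up to $n^{1-\epsilon}$ of the labels.

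## 1. Introduction

Let $(X,Y)$ be a random pair with $Y\in\{0,1\}$. Let $\mu$ be the distribution of $X$, and put $h(x)=\mathbf P\{Y=1\mid X=x\}$. The Bayes classifier is $g_{\rm B}=\mathbf I\{h>1/2\}$. A rule $g_n$ built from an iid sample $(X_1,Y_1),\dots,(X_n,Y_n)$ has excess error

$$\mathrm{err}_n(g_n)-\mathrm{err}(g_{\rm B})=\int|2h-1|\,\mathbf I\{g_n\ne g_{\rm B}\}\,d\mu .$$

Given $M$ individual classifiers, Mojirsheibani [8] lets $X_i$ vote on the class of $x$ when every classifier makes the same prediction at both points. In [9] he allows up to $L$ disagreements, concentrating on $L=1$. He proves that, under a shrinking cell condition and a complexity condition, this rule is asymptotically as good as each individual classifier. That theorem gives no rate, and it does not show that $L=1$ is better than $L=0$. Related relaxations of unanimity are studied in [3, 4, 5, 10]. To our knowledge, the dependence of the best attainable rate on $L$ has not been determined.

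The proof in [9] uses the geometry and complexity of the cells cut out by the classifiers, and never their accuracy. We ask how far this mechanism can be pushed. We take a uniform design on the torus of dimension $d\geq 2$ and a twice differentiable posterior with a margin condition. The minimax rate is then $n^{-4/(d+4)}$, the familiar rate of kernel and nearest neighbor rules [2, 6, 13]. Put

$$\theta=2+\frac2d,\qquad \gamma_L=\frac{4}{\,d+4+\dfrac{d+2}{\theta^{L+1}-1}\,}.$$

We show that $n^{-\gamma_L}$ is the best rate attainable with $L$ disagreements by classifiers that do not see the labels. Thus every additional disagreement is worth a power of $n$, no fixed number is enough, and about $\log\log n/\log\theta$ are necessary and sufficient for the minimax rate. Twice as many are needed if the classifiers do not see the features either. Training them on $o(n)$ labels does not make a fixed $L$ sufficient.

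The closest earlier results concern averages of partitioning estimates. Arlot and Genuer [1], Mourtada, Gaïffas and Scornet [11], and Hang et al. [7] show that averaging random partitions removes the first-order bias of a single partition. The guarantee in [11] uses a number of partitions polynomial in $n$. Our constructions cancel the same bias by successive corrections, whose sizes decrease doubly exponentially. One of them codes data points and new observations differently, an idea known from asymmetric hashing [12]. Our lower bounds begin with the usual device of independent local perturbations, as in [2]. Their main ingredient is a covering bound for the centroids of Hamming balls that does not depend on $M$.

## 2. The Proposed Ensembles

Throughout, $d\ge2$ and $X$ is uniform on $\mathbb R^d/\mathbb Z^d$. Fix $A\ge20$. Let $\mathcal H$ be the class of $C^2$ functions $h$ from the torus to $[0,1]$ such that

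$$\|\nabla^2h\|\le A,\qquad \mu\{|h-1/2|\le t\}\le At\quad\text{for all }t>0 .$$

By periodicity their gradients are uniformly bounded. Constants $c,C>0$ depend only on $d$ and $A$ unless stated otherwise, and $n$ is larger than such a constant.

An *ensemble* is a vector $W=(g_1,\dots,g_M)$ of measurable $\{0,1\}$-valued classifiers, with $M$ finite but unrestricted. Writing $d_{\rm H}$ for the Hamming distance, the *window* of $x$ is $S(x)=\{y:d_{\rm H}(W(y),W(x))\le L\}$. The combined classifier is

$$\psi_n(x)=\mathbf I\{Z(x)>0\},\qquad Z(x)=\sum_{i=1}^n(2Y_i-1)\,\mathbf I\{X_i\in S(x)\}.\tag{1}$$

**Remark A.** The rule in [9] also has a block of classifiers that must agree exactly. Repeating each of them $L+1$ times puts it in the form (1). Conversely, (1) is that rule with a constant classifier as the block.

An ensemble is *$n_0$-trained* if it is a measurable function of $X_1,\dots,X_n$, of $Y_1,\dots,Y_{n_0}$, and of an independent randomization. It is *label-free* if $n_0=0$, and *fixed* if it depends on the randomization only. Define

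$$R_n(L,n_0)=\inf_{n_0\text{-trained }W}\ \sup_{h\in\mathcal H}\ \mathbf E\{\mathrm{err}_n(\psi_n)-\mathrm{err}(g_{\rm B})\}.$$

We call the supremum the *maximal risk*. Put $R_n(L)=R_n(L,0)$, and let $R_n^\circ(L)$ be the same infimum over fixed ensembles.

A good window is large and has its centroid very close to $x$. We start from a histogram cell and add ever smaller and more distant groups of voters as counterweights. Given an integer $T\ge0$ and a large constant $\lambda_0$, put

$$\alpha=1+\frac{(d+1)(\theta^T-1)}{d+2},\qquad N=\big\lceil n^{1/(d+4-2/\alpha)}\big\rceil,\qquad \lambda=\lambda_0N^{1/\alpha}.$$

Substitution gives

$$\lambda^2N^{-4}+N^d/n\le Cn^{-\gamma_T}.\tag{2}$$

Let $t_0=\rho_0=H_0=1$, and for $j\ge1$ let

$$1/t_j=\big\lceil(2^{-j}\lambda)^{1/d}\,t_{j-1}^{-\theta}\big\rceil,\qquad \rho_j=t_j^{d+1},\qquad H_j=\rho_{j-1}/t_j^d .$$

Take logarithms in the recursion and use $\sum_{i=1}^j i\theta^{-i}\le2\sum_{i=1}^j\theta^{-i}$. This gives the first bound below, and $\theta d=2d+2$ gives the second:

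$$t_j\le(\lambda/4)^{-(\theta^j-1)/(d+2)}\le(\lambda/4)^{-j/d},\qquad 2^{-j}\lambda\le t_j^dH_j^2=\rho_{j-1}H_j\le2^{d-j}\lambda .\tag{3}$$

In particular $\rho_T\le\lambda/N$ and $H_j\ge2^{-j/2}/t_j\ge1$. In the three constructions, lengths are measured in units of $1/N$, so the torus has side $N$.

**Ensemble A (label-free, $L=T$).** A level-$j$ cube is a cell of the grid of mesh $t_j$. There is one classifier for each level $j\le T$ and each cube of that level, and one spare classifier.

Give the data points iid marks, taking the value $j\ge0$ with probability $\pi_j=2^{-j-1}$. If $X_i$ has mark $j\le T$, then $W(X_i)$ has a single 1, at the level-$j$ cube containing $X_i$. If its mark exceeds $T$, the single 1 is at the spare classifier.

At any other point $x$, the vector $W(x)$ has $T+1$ ones, at cubes $Q_0,\dots,Q_T$ of levels $0,\dots,T$. Here $Q_0$ contains $x$, and $Q_j$ contains

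$$x-\frac{V_{j-1}}{\pi_jt_j^d},\qquad\text{where}\quad V_j=\sum_{i\le j}\pi_i\int_{Q_i}(y-x)\,dy .$$

**Ensemble B (fixed, $\lfloor L/2\rfloor=T$).** Now each point must serve both as a voter and as a new observation. Let $\phi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{b\in\mathbb Z^d}\phi(\cdot-b)=1$.

A level-$j$ *word* is $w=(c_0,\dots,c_j)$ with letters $c_i\in t_i\mathbb Z^d$. For words of the same level, write $w'\sim w$ if $c_i'=c_i$ for some $i$. We define a partition of unity $(f_w)$ on $\mathbb R^d$ at each level, discarding words with $f_w\equiv0$. Start with $f_{(c)}=\phi(\cdot-c)$. Given level $j-1$, let $\omega_w=\sum_{w'\sim w}f_{w'}$ and $q_w=\int\omega_w$, and put

$$F_w(x)=x-t_j^{-d}\int(y-x)\,\omega_w(y)\,dy,\qquad f_{(w,c)}(x)=f_w(x)\,\phi\Big(\frac{F_w(x)-c}{t_j}\Big).\tag{4}$$

The map $F_w$ is affine with slope $1+q_wt_j^{-d}$. The construction commutes with translations by $\mathbb Z^d$. Stop at the first level $T'$ with $\rho_{T'}\le C_1\lambda/N$, where $C_1\ge1$ is a large constant. Then $T'\le T$.

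Reduce the level-$T'$ words modulo $N\mathbb Z^d$ and periodize the $f_w$. Split each cube $Q$ of the grid of mesh $1/N$ into pieces of volumes $\int_Qf_w$, and assign to each piece its word $w$. The classifiers are the indicators of the events "letter $i$ equals $c$", with those for $i=0$ taken $T-T'+1$ times.

**Ensemble C (fixed, $L=1$).** Here we take instead

$$N=\big\lceil n^{(d+2)/(d^2+6d+6)}\big\rceil,\qquad k=\lceil\sqrt N\rceil,\qquad \eta=N^{-d/(d+2)}.$$

For each lattice point $a$, let $U_a$ be the cube of volume $\eta$ centered at $a$. Let $U'_a$ be the cubical shell of volume $\eta/(k-1)$ surrounding it. Take distinct unit vectors $e_a,e_a'$, and put $W=e_a$ on $U_a$ and $W=e'_a$ on $U'_a$. At all other points put

$$W(x)=e_a+e'_b,\qquad a=[x],\quad b=a+[k(x-a)],$$

where $[\cdot]$ is the nearest lattice point. Finally, apply a uniform random translation to the whole configuration.

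## 3. Asymptotic Performance of $\psi_n$

We first need three lemmas. Write $u=u(x)=h(x)-1/2$.

**Lemma 1.** *Suppose that the data points vote at $x$ independently, each with probability given by the periodization of a function $\omega\ge0$ on $\mathbb R^d$ evaluated at its feature vector, whatever its label. Suppose that $q=\int\omega\ge q_0$, $|\int(y-x)\omega|\le aq$, and $\int|y-x|^2\omega\le vq$. Then*

$$\mathbf P\{\psi_n(x)\ne g_{\rm B}(x)\}\le\mathbf I\{|u|\le C(a+v)\}+e^{-cnq_0u^2}.$$

*For constant $a,v,q_0$, the integral of $2|u|$ times the right side is at most $C(a^2+v^2+1/(nq_0))$.*

**Proof.** By Taylor's formula, the $\omega$-average of $h$ is within $C(a+v)$ of $h(x)$. When $|u|$ exceeds twice this amount, the iid summands of $Z(x)$ have a mean of the same sign as $u$ and of size at least $q|u|$. Their variance is at most $q$, so Bernstein's inequality gives the first claim. The second follows from the margin condition, applied on dyadic ranges of $|u|$. ∎

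For the converse, let $\kappa>0$ be a small constant, and put

$$s=1/\big\lceil4(n_0+1)^{1/(d+4)}\big\rceil,\qquad D=\{x\in\mathbb R^d:\ |x_1|\le\kappa s^2/8,\ |x_j|\le s/4\text{ for }j\ge2\}.$$

Given a map $W$ and a finite measure $\nu$ on $\mathbb R^d$, define

$$q(x)=\nu(S(x)),\qquad a(x)=\frac1{q(x)}\int_{S(x)}(y-x)\,d\nu(y),\qquad v(x)=\frac1{q(x)}\int_{S(x)}|y-x|^2\,d\nu(y),$$

$$\Gamma(x)=\min\big\{s^2,\ s|a(x)|+v(x)+(nq(x))^{-1/2}\big\}.$$

We set $\Gamma(x)=s^2$ when $q(x)=0$. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 2.** *Let $R$ be the maximal risk of (1) for an $n_0$-trained ensemble. There are a translate $W$ of a realization of the ensemble, and a measure $\nu$, such that*

$$\nu(B(y,t))\le Ct^d\quad\text{for all }y\text{ and all }t\ge n^{-1/(d+4)},\qquad \int_D\Gamma^2\le CR|D| .$$

*For a fixed ensemble (with $n_0=0$), $\nu$ can be taken to equal Lebesgue measure on $D$. Moreover, every classification rule has maximal risk at least $cn^{-4/(d+4)}$.*

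**Proof.** Let $0\le\chi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to 1 on $[-\frac14,\frac14]^d$. For $\tau=(\tau_0,\tau',\tau'')$ in the box $[-\kappa,\kappa]\times[-\kappa/d,\kappa/d]^{d+1}$, let

$$p_\tau(y)=\tau_0s^2+s\langle\tau',y\rangle+\tau''|y|^2 .$$

Consider

$$h(x)=\tfrac12+\tfrac18\sin2\pi x_1+\sum_b\chi\Big(\frac{x-b}s\Big)\,p_{\tau^b}(x-b),$$

where $b$ runs over the $s^{1-d}$ points of $\{0\}\times(s\mathbb Z/\mathbb Z)^{d-1}$. The sum has $C^2$ norm $O(\kappa)$, so $1/4\le h\le3/4$ for small $\kappa$. Where $|\sin2\pi x_1|\le1/2$ we have $|\partial_1h|\ge1/2$, and elsewhere $|u|\ge1/20$. Hence $h\in\mathcal H$.

Take the $\tau^b$ independent and uniform. There are a point $b$ and values of the other parameters for which the risk incurred on $b+D$, averaged over $\tau=\tau^b$, is at most $s^{d-1}R$. Fix them, and translate so that $b=0$.

Let $\mathcal F$ be generated by all the features, the first $n_0$ labels, and the randomization. Put

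$$\nu=\frac1n\sum_{i>n_0}\chi(X_i/s)\,\delta_{X_i}.$$

We claim that for $x\in D$, with $d\tau$ the uniform probability on the box,

$$\int2|u|\,\mathbf P_\tau\{\psi_n(x)\ne g_{\rm B}(x)\mid\mathcal F\}\,d\tau\ge cs^{-2}\,\Gamma(x)^2.\tag{5}$$

Given $(\tau',\tau'')$, the variable $u$ is uniform on an interval of length $2\kappa s^2$ containing $[-\kappa s^2/2,\kappa s^2/2]$. If $q=0$, the conditional law of $Z(x)$ does not depend on $\tau$. The rule then errs with probability at least $1/2$ for all $u$ of one sign, and (5) follows.

If $q>0$, then $\mathbf E_\tau\{Z(x)\mid\mathcal F\}=2nq(u+\Delta)$, where

$$\Delta=\Delta_0+s\langle\tau',a\rangle+\tau''\big(v+2\langle x,a\rangle\big)$$

and $\Delta_0$ does not depend on $\tau$. Since $|x|\le Cs$, we have $|\Delta|\ge c(s|a|+v)$ for at least half of the values of $(\tau',\tau'')$.

The random part of $Z(x)$ is a sum of $n'\ge nq$ independent signs, each with success probability in $[1/4,3/4]$. By a fourth moment bound, it deviates from its mean by $c\sqrt{n'}$ in either prescribed direction with probability at least $c$. So the rule errs with probability at least $c$ whenever $u\Delta\le0$ and $0<|u|\le|\Delta|+c'(nq)^{-1/2}$, for a small constant $c'$. Integrating over $\tau_0$ proves (5).

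Let $\mathcal L_\tau$ be the likelihood ratio on $\mathcal F$ with respect to $\tau=0$. It is a product of positive affine functions of $\tau$, so its minimum over the box is attained at a vertex. Also

$$\mathbf E_0\mathcal L_\tau^{-1}\le(1+Cs^{d+4})^{n_0}\le C .$$

By Markov's inequality, $\min_\tau\mathcal L_\tau\ge c$ with $\mathbf P_0$-probability at least $3/4$. The required bound on $\nu$ also holds with probability at least $3/4$, by Chernoff's inequality on a grid of mesh $1/\lceil n^{1/(d+4)}\rceil$. Integrate (5) over $D$ and over the intersection of these two events. Some realization then satisfies $s^{-2}\int_D\Gamma^2\le Cs^{d-1}R$. This is the assertion, because $|D|\asymp s^{d+1}$.

For a fixed ensemble, condition on the randomization only, and take $d\nu=\chi(y/s)\,dy$. The case $q=0$ is unchanged. Otherwise let $q^*=\mu(S(x))\ge q$, and let $n'$ be the number of voters.

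- If $nq^*<1$, then $n'=0$ with probability at least $1/4$, and the rule then errs whenever $u>0$.
- If $nq^*\ge1$, then $1\le n'\le4nq^*$ with probability at least $1/3$. Given such an $n'$, the votes are iid signs with mean $2(q/q^*)(u+\Delta)$. In the range of $u$ considered above, the mean of $Z(x)$ in the correct direction is at most $4c'\sqrt{n'}$.

In both cases (5) follows as before.

Finally, when $n_0=n$ we have $\nu=0$ and $\Gamma\equiv s^2$, and the argument uses nothing about the form of the rule. This gives the last assertion. ∎

The next lemma says that the points at which a window is well centered occupy little volume. For a point $z$ and a position $m\le M$, put

$$E_m(z)=\{y:\ d_{\rm H}(W(y),W(z))\le2L,\ g_m(y)\ne g_m(z)\}.$$

Suppose that $\nu(B(y,t))\le Ct^d$ for all $y$ and all $t\ge1$. A point belongs to at most $2L$ of the sets $E_m(z)$, so

$$\sum_m\nu\big(E_m(z)\cap B(z,t)\big)\le CLt^d\qquad(t\ge1).\tag{6}$$

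Given $\xi\ge1$ and $\varepsilon>0$, call $x$ *good* if $q(x)\ge1/\xi$, $v(x)\le1$ and $|a(x)|\le\varepsilon$. Write $x\to z$ if $x$ is good, $z\in S(x)$ and $|x-z|\le2$. By Markov's inequality,

$$\nu\{z:x\to z\}\ge3/(4\xi)\qquad\text{for every good }x.\tag{7}$$

**Lemma 3.** *Under these assumptions, fix a point $z$, a set $J$ of positions, an integer $0\le T\le L$, and $d'\in\{d-1,d\}$. Let $G$ be the set of points $x\to z$ for which $W(x)$ and $W(z)$ differ in at most $T$ positions outside $J$. Put $\theta'=1+(d+2)/d'$, and let $\Lambda\ge C(L+1)^2\xi$. If*

$$\varepsilon\le\Lambda^{-(\theta'^{\,T+1}-1)/(d+2)},\tag{8}$$

*then $G$ is covered by balls of radii $r_i\le3$ with $\sum_ir_i^{d'}\le5^{d'}(L+1)^2\,2^{|J|}/\Lambda$.*

**Proof.** Let $\sigma_j=\Lambda^{-(\theta'^{\,j}-1)/(d+2)}$. Then $\sigma_j\le1/2$ for $j\ge1$, and

$$\sigma_1^{d'}=1/\Lambda,\qquad \sigma_{j+1}^{d'}=\sigma_j^{d'+d+2}/\Lambda .\tag{9}$$

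Call a position $m$ *$\sigma$-heavy* if

$$\nu\big(E_m(z)\cap B(z,3/\sigma)\big)\ge\frac{\sigma^2}{(L+1)\xi}.$$

By (6), at most $\Lambda\sigma^{-d-2}$ positions are $\sigma$-heavy.

Let $x\in G$, and let $\Sigma$ be the set of positions where $W(x)$ and $W(z)$ differ. From $\Sigma\setminus J$ select a $\sigma_1$-heavy position $m_1$, then a different $\sigma_2$-heavy position $m_2$, and so on for as long as possible. This stops after $j\le T$ selections. Put $\sigma=\sigma_{j+1}$. The remaining set $I\subset\Sigma\setminus J$ contains no $\sigma$-heavy position.

Let $w'$ be $W(x)$ with the positions in $I$ reset to their values in $W(z)$. Define

$$S'=\{y:d_{\rm H}(W(y),w')\le L-|I|\},\qquad F=S(x)\cap\bigcup_{m\in I}E_m(z).$$

The triangle inequality gives $S'\subset S(x)$. If $y\in S(x)\setminus F$, then $W(y)$ is within distance $2L$ of $W(z)$, so it agrees with $W(z)$ on $I$. Hence $y\in S'$. Thus $S(x)\setminus F\subset S'\subset S(x)$.

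Write $q=q(x)$. The part of $F$ within distance $1/\sigma$ of $x$ lies in $B(z,3/\sigma)$. It has mass at most $q\sigma^2$, since no position of $I$ is $\sigma$-heavy. The rest of $F$ has mass at most $q\sigma^2$, since $v(x)\le1$. Therefore $\nu(F)\le2q\sigma^2\le q/2$. By the Cauchy–Schwarz inequality,

$$\int_F|y-x|\,d\nu\le\sqrt2\,q\sigma .$$

It follows that $x$ is within $2\varepsilon+3\sigma\le5\sigma_{j+1}$ of the $\nu$-centroid of $S'$, where we used (8).

The set $S'$ is determined by $\Sigma\cap J$, by $|I|$, and by $m_1,\dots,m_j$. For a given $j$, the number of possible centroids is therefore at most

$$2^{|J|}(L+1)\prod_{i=1}^j\Lambda\sigma_i^{-d-2}.$$

By (9), this number times $\sigma_{j+1}^{d'}$ equals $2^{|J|}(L+1)/\Lambda$. Summing over $0\le j\le T$ proves the lemma. ∎

We can now state the main results. All are under the assumptions of Section 2, and their constants do not depend on $L$.

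**Theorem 1.** *For every $L\ge0$:*

(a) *Label-free ensembles satisfy* $\ c(L+1)^{-2}\,n^{-\gamma_L}\le R_n(L)\le Cn^{-\gamma_L}$.

(b) *Fixed ensembles satisfy* $\ R_n(L)\le R_n^\circ(L)\le Cn^{-\gamma_{\lfloor L/2\rfloor}}$.

(c) *For one disagreement,* $\ R_n^\circ(1)\le Cn^{-3(d+2)/(d^2+6d+6)}$.

**Theorem 2.** *Fix any sufficiently large constant $B$. Let $L_n$ be the least $L$ with $R_n(L)\le Bn^{-4/(d+4)}$, and define $L_n^\circ$ in the same way from $R_n^\circ$. Then*

$$L_n\sim\frac{\log\log n}{\log(2+2/d)},\qquad L_n^\circ\sim\frac{2\log\log n}{\log(2+2/d)} .$$

**Theorem 3.** *For every $L\ge0$ and $0\le n_0<n$,*

$$R_n(L,n_0)\ge c(L+1)^{-2}\,n^{-4/(d+4)}\Big(\frac n{n_0+1}\Big)^{2/((d+4)5^{L+1})}.$$

*Consequently, no bounded tolerance attains the minimax rate if $n_0=o(n)$. If $n_0\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the least tolerance that attains it has order $\log\log n$.*

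**Remark B.** We have $\gamma_0=2/(d+2)$ and $\gamma_1=(6d+4)/(2d^2+7d+4)$. In the plane, $L=0,1,2$ give the exponents $1/2$, $8/13$, $13/20$, against the minimax value $2/3$. The exponent in Theorem 1(c) exceeds $\gamma_0$ for every $d\ge2$. So even a fixed ensemble with one disagreement can beat every label-free exact-matching rule by a power of $n$. For fixed ensembles and a fixed $L\ge1$, we do not determine the exact exponent.

**Remark C.** Some restriction on the use of the labels is unavoidable. Suppose $n_0=n$, and let $g_n$ be any rule. Take $L+1$ copies of the classifier that equals $Y_i$ at $X_i$ and equals $g_n$ elsewhere. Then (1) reproduces $g_n$ almost everywhere, unless all labels are 0.

Our ensembles are large, and this too is unavoidable. Step 4 below shows that a label-free ensemble of $M$ classifiers has maximal risk at least $c\,4^{-M/d}$, whatever $L$ is. The growth condition in [9] requires $4^M=o(n)$. Under it the risk is at least $cn^{-1/d}\ge cn^{-\gamma_0}$, so no label-free ensemble improves on the best exact-matching rate.

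**Proof of the theorems.** Steps 1–3 prove the upper bounds, and Steps 4 and 5 prove the lower bounds.

**STEP 1. Ensemble A.**

The distance between $W(X_i)$ and $W(x)$ is $L$ if they have a 1 in common, and $L+2$ otherwise. So Lemma 1 applies with $\omega=\sum_j\pi_j\mathbf I_{Q_j}$. In units of $1/N$, this function has mass at least $1/2$.

The choice of $Q_j$ gives $|V_j|\le\sqrt d\,\pi_j\rho_j$. Hence $Q_j$ lies within $CH_j$ of $x$. By (3),

$$|V_T|\le C\lambda/N,\qquad \int|y-x|^2\omega\le C\sum_jt_j^dH_j^2\le C\lambda .$$

In the original units we may take $a,v\le C\lambda/N^2$ and $q_0=N^{-d}/2$. Lemma 1 and (2) give the upper bound in Theorem 1(a).

**STEP 2. Ensemble B.**

Let $e_{j,c}$ be the sum of $f_w$ over the level-$j$ words with last letter $c$. We show by induction on $j$ that, for $w=(c_0,\dots,c_j)$ and $x\in\operatorname{supp}f_w$,

$$\Big|\int(y-x)\,\omega_w(y)\,dy\Big|\le4\sqrt d\,\rho_j,\qquad |x-c_j|\le5\sqrt d\,H_j,\qquad \int e_{j,c_j}\le2t_j^d .\tag{10}$$

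The constants in this induction do not depend on $\lambda_0$. The case $j=0$ is clear. Assume (10) at all levels below $j$.

*Sizes.* We have $e_{0,c_0}\le\omega_w\le\sum_ie_{i,c_i}$. So $1\le q_w\le2$ at the levels below $j$, when $\lambda_0$ is large. The maps used at a level $i\le j$ therefore have slopes between $t_i^{-d}$ and $3t_i^{-d}$. From (4) we get three facts for $i\le j$.

- Each level-$i$ function $f_w$ is supported in a cube of side $2\rho_i$.
- Each word of level $i-1$ has at most $C(\rho_{i-1}/\rho_i)^d$ extensions. So the level-$i$ words form at most $C^i\rho_i^{-d}$ classes $[w]$ modulo $\mathbb Z^d$.
- For $p\le d+1$, Leibniz's rule gives $\|\nabla^pf_w\|_\infty\le C^{i+1}\rho_i^{-p}$. Hence $\sum_{[w]}\|\nabla^pf_w\|_1\le C^{i+1}\rho_i^{-p}$.

Now write $t=t_j$ and $H=H_j$, and let $w$ range over the words of level $j-1$. By (10), $|F_w(x)-x|\le4\sqrt d\,H$ on $\operatorname{supp}f_w$. This gives the second bound of (10) at level $j$.

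*The new group of voters.* Let $\varphi_w$ be the density of the image of $f_w(y)\,dy$ under $F_w$, and put $\tilde\varphi_w(z)=(F_w^{-1}(z)-z)\varphi_w(z)$. The bounds above give

$$\sum_{[w]}\|\nabla^{d+1}\varphi_w\|_1\le C^jH^{-d-1},\qquad \sum_{[w]}\|\nabla^{d+1}\tilde\varphi_w\|_1\le C^jH^{-d}.$$

Also $\sum_{[w]}\int\varphi_w=1$, and

$$\sum_{[w]}\int\tilde\varphi_w=t^{-d}\sum_{[w]}\sum_{w'\sim w}\iint(y'-y)f_w(y)f_{w'}(y')\,dy\,dy'=0 .$$

The last sum vanishes because it runs over the pairs $w\sim w'$ modulo translation, and exchanging $w$ and $w'$ changes the sign of each term.

For a smooth compactly supported $\varphi$, Poisson summation gives $|\sum_{b\in\mathbb Z^d}\varphi(z-b)-\int\varphi|\le C\|\nabla^{d+1}\varphi\|_1$. Consequently, everywhere,

$$\Big|\sum_w\varphi_w-1\Big|\le C^jH^{-d-1},\qquad \Big|\sum_w\tilde\varphi_w\Big|\le C^jH^{-d}.$$

Substitute $z=F_w(y)$ in each term of $e_{j,c}$. This yields $\int e_{j,c}=t^d(1+O(C^jH^{-d-1}))$. For $x\in\operatorname{supp}f_{(w,c)}$ it also yields

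$$\int(y-x)\,e_{j,c}(y)\,dy=\int(z-x)\,\phi\Big(\frac{z-c}t\Big)dz+O(C^jt^dH^{-d}).$$

Add $\int(y-x)\omega_w=t^d(x-F_w(x))$. The main term becomes $\int(z-F_w(x))\,\phi((z-c)/t)\,dz$, whose norm is at most $2\sqrt d\,\rho_j$.

*The overlap.* We have

$$\omega_{(w,c)}=\omega_w+e_{j,c}-o,\qquad o=\sum_{w'\sim w}f_{(w',c)} .$$

Fix $i<j$. At most $C^it_i^d\rho_i^{-d}$ level-$i$ words end in $c_i$. This is trivial for $i=0$. For $i\ge1$, the support of the parent word must meet $B(c_i,5\sqrt d\,H_i)$. That leaves at most $CH_i^d$ parents in each of $C^{i-1}\rho_{i-1}^{-d}$ classes, and $(H_i/\rho_{i-1})^d=t_i^d\rho_i^{-d}$.

Thus at most $C^jt_i^d\rho_{j-1}^{-d}$ words $w'$ of level $j-1$ share the letter $c_i$ with $w$. Each contributes to $o$ a mass of at most $(2\rho_j)^d$, located within $CH_i$ of $x$. Since $t_i^dH_i\le1$, summing over $i$ gives

$$\int|y-x|\,o(y)\,dy\le C^j(\rho_j/\rho_{j-1})^d=C^jt^dH^{-d}.$$

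Finally, $d\ge2$ and (3) imply $C^jH^{-d}\le(2C)^jt^2\le t$ for all $j\ge1$, once $\lambda_0$ is large. So the error terms total at most $\rho_j$, and $\int e_{j,c}\le2t^d$. This proves (10).

*The risk.* By (3) and (10), $\int|y-x|^2\omega_w\le C\lambda$ for $x\in\operatorname{supp}f_w$. For $1\le i\le T'$, the stopping rule gives $H_i\le2^d\lambda/\rho_{i-1}<2^dN/C_1$. For large $C_1$, each $\omega_w$ therefore has support of diameter less than $N/2$, and reduction modulo $N$ creates no further overlaps.

Two code vectors are at distance at most $2T$ if their words share a letter, and at distance $2T+2$ otherwise. So the window of a point with word $w$ is a rearrangement of $\omega_w$ within cubes of side $1/N$. The point itself is within $\sqrt d/N$ of $\operatorname{supp}f_w$. In the original units, Lemma 1 applies with $a,v\le C\lambda/N^2$ and $q_0=N^{-d}$. Together with (2), this proves Theorem 1(b).

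**STEP 3. Ensemble C.**

If $W(x)=e_a+e_b'$, the window consists of $U_a$, $U'_b$, and the cell of $x$ itself. The centroid of $U_a\cup U'_b$ is $a+(b-a)/k$. This point and the whole cell are within $C/k$ of $x$. The normalized second moment is at most $Ck$.

If $x\in U_a$ or $x\in U'_a$, the window is symmetric about $a$ up to a null set. Its centroid is therefore within $C\eta^{1/d}$ of $x$. The normalized second moment is at most $C$ in the first case and $Ck^2$ in the second. Under the random translation, these cases have probabilities $\eta$ and $\eta/(k-1)$.

All windows have volume at least $\eta$. For $x\in U'_a$ this holds because, by translation invariance, the points with codes $e_{a'}+e'_a$ have total volume $1-\eta k/(k-1)$. Lemma 1 now bounds the risk by a constant times

$$\frac1{k^2N^2}+\frac{k^2}{N^4}+\frac{\eta^{1+2/d}}{N^2}+\frac{\eta k^3}{N^4}+\frac{N^d}{n\eta}\ \le\ C\Big(N^{-3}+\frac{N^{d+d/(d+2)}}n\Big).$$

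This proves Theorem 1(c).

**STEP 4. Lower bounds for label-free and trained ensembles.**

Let an $n_0$-trained ensemble have maximal risk $R$, and take $W,\nu$ from Lemma 2. Put $r^4=C_2R$ and $\xi=nr^{d+4}$. By Lemma 2, we can choose the constant $C_2$ so that $\xi\ge1$ and $\Gamma\le r^2$ on at least half of $D$.

If $r\ge s$, then $R\ge cs^4$, which implies the lower bounds of Theorems 1(a) and 3. So assume $r<s$. Divide all lengths by $r$, and divide $\nu$ by $r^d$. Then the assumption of Lemma 3 on $\nu$ holds. The points with $\Gamma\le r^2$ become good, with $\varepsilon=r/s$.

The rescaled box $D'$ has one side of order $\ell=s^2/r$, and $d-1$ sides of order $s/r>1$. Its 2-neighborhood has $\nu$-mass at most $C\max(\ell,1)(s/r)^{d-1}$. By (7) and Fubini's theorem, some $z$ satisfies

$$|\{x\in D':x\to z\}|\ge c\min(\ell,1)/\xi .\tag{11}$$

We apply Lemma 3 with $J=\emptyset$, $T=L$, and $\Lambda=C_3(L+1)^2\xi$ for a large constant $C_3$.

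*Label-free ensembles.* Here $s=1/4$ and $\ell\ge1/4$. Take $d'=d$, so that $\theta'=\theta$. The conclusion of Lemma 3 contradicts (11), so (8) fails:

$$4r>\big(C_3(L+1)^2\,nr^{d+4}\big)^{-(\theta^{L+1}-1)/(d+2)} .$$

Rearranging gives $r^{4/\gamma_L}\ge c(L+1)^{-2}/n$. Since $\gamma_L<1$, this completes the proof of Theorem 1(a).

In the original units, half of $D$ lies within $4r^2$ of the centroids of at most $2^M$ windows. Hence $2^Mr^{2d}\ge c$, which also holds trivially if $r\ge s$. This is the bound used in Remark C.

*Trained ensembles.* Take $d'=d-1$, so that $\theta'\le5$. A ball of radius $\rho\le3$ meets $D'$ in volume at most $C\min(\ell,1)\rho^{d-1}$. Again the conclusion of Lemma 3 contradicts (11). Hence $r/s>\Lambda^{-5^{L+1}/(d+2)}$. On the other hand,

$$(r/s)^{d+4}\le C\xi(n_0+1)/n\le\Lambda(n_0+1)/n .$$

Together these give $n/(n_0+1)\le\Lambda^{2\cdot5^{L+1}}$. Since $R=C_2^{-1}(\xi/n)^{4/(d+4)}$, the inequality of Theorem 3 follows.

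Now $4/(d+4)-\gamma_L\asymp\theta^{-L}$. So Theorem 1(a) shows that the minimax rate is attained when $\theta^L\ge\log n$. It also shows that attaining this rate forces $\theta^L\log(C(L+1))\ge c\log n$, with constants depending on $B$. This proves the formula for $L_n$. The same reasoning gives the consequences stated in Theorem 3. Theorem 1(b) gives $L_n^\circ\le(2+o(1))\log\log n/\log\theta$.

**STEP 5. The factor two for fixed ensembles.**

Let a fixed ensemble have maximal risk at most $2Bn^{-4/(d+4)}$. Constants may now depend on $B$. Take $W,\nu$ from Lemma 2, with $\nu$ equal to Lebesgue measure on $D$. Choose $r_0=C_4n^{-1/(d+4)}$ so that $\Gamma\le r_0^2$ on at least three quarters of $D$.

Consider such a point $x$ at distance more than $2r_0$ from the boundary of $D$. By Markov's inequality, the points $z\in S(x)$ with $|z-x|\le2r_0$ have volume at least $3/(4nr_0^4)\ge cr_0^d$. These pairs $(x,z)$ have total measure at least $cr_0^d$. Those among them with $\Gamma(z)>r^2$ have measure at most $Cr_0^d(r_0/r)^4$.

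Take $r$ to be a large constant multiple of $r_0$, and rescale as in Step 4. Then $\xi$ is a constant and $\varepsilon=4r$. The pairs in $D'\times D'$ for which both $x\to z$ and $z\to x$ have measure at least $c|D'|$.

Define

$$J(z)=\big\{m:\ \nu(E_m(z)\cap B(z,4))\ge3/(8\xi)\big\}.$$

By (6), $|J(z)|\le CL$. Take one of the pairs above, and a position $m$ with $g_m(x)\ne g_m(z)$. The set $S(x)\cap B(x,2)$ has mass at least $3/(4\xi)$. It is contained in $B(x,4)\cap B(z,4)$, and also in $E_m(x)\cup E_m(z)$. Therefore $m\in J(x)\cup J(z)$.

So, among the at most $L$ positions where $W(x)$ and $W(z)$ differ, those outside $J(x)$ and those outside $J(z)$ form disjoint sets. One of these sets has at most $T=\lfloor L/2\rfloor$ elements. By symmetry and Fubini's theorem, there is a $z$ for which the set $G$ of Lemma 3, with $J=J(z)$ and this $T$, has volume at least $c$.

Apply Lemma 3 with $d'=d$ and $\Lambda=C_5^{L+1}$ for a large constant $C_5$. Its conclusion would give $|G|<c$, so (8) fails. Since $\varepsilon\le Cn^{-1/(d+4)}$, we obtain

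$$(L+1)\,\theta^{L/2}\ge c\log n .$$

Hence $L_n^\circ\ge(2-o(1))\log\log n/\log\theta$. This completes the proof of Theorem 2. ∎

## References

1. S. Arlot and R. Genuer, Analysis of purely random forests bias, arXiv:1407.3939 (2014).

2. J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statist.* **35** (2007), 608–633.

3. G. Biau, A. Fischer, B. Guedj and J. D. Malley, COBRA: a combined regression strategy, *J. Multivariate Anal.* **146** (2016), 18–28.

4. A. Cholaquidis, R. Fraiman, J. Kalemkerian and P. Llop, A nonlinear aggregation type classifier, *J. Multivariate Anal.* **146** (2016), 269–281.

5. A. Fischer and M. Mougeot, Aggregation using input-output trade-off, *J. Statist. Plann. Inference* **200** (2019), 1–19.

6. P. Hall and K.-H. Kang, Bandwidth choice for nonparametric classification, *Ann. Statist.* **33** (2005), 284–306.

7. H. Hang, Z. Lin, X. Liu and H. Wen, Histogram transform ensembles for large-scale regression, arXiv:1912.04738 (2019).

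8. M. Mojirsheibani, Combining classifiers via discretization, *J. Amer. Statist. Assoc.* **94** (1999), 600–609.

9. M. Mojirsheibani, An improved combined classification rule, manuscript, Carleton University.

10. M. Mojirsheibani and W. Pouliot, A nearest-neighbor-based ensemble classifier and its large-sample optimality, *J. Stat. Comput. Simul.* **91** (2021), 2034–2050.

11. J. Mourtada, S. Gaïffas and E. Scornet, Minimax optimal rates for Mondrian trees and forests, *Ann. Statist.* **48** (2020), 2253–2276.

12. B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov and N. Srebro, The power of asymmetry in binary hashing, *Advances in Neural Information Processing Systems* **26** (2013).

13. R. J. Samworth, Optimal weighted nearest neighbour classifiers, *Ann. Statist.* **40** (2012), 2733–2763.
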